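\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\sf E}}
\newcommand{\F}{{\sf F}}
\newcommand{\I}{{\sf I}}
\newcommand{\M}{{\sf M}}
\newcommand{\bb}{{\sf b}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Worst-Case Rate of the Accelerated Flow for\\ Probability Distributions without Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated flow of Taghvaei and Mehta reduces the relative entropy to a log-concave target at the rate $t^{-2}$. They asked what remains of this rate when the target has only a spectral gap. This paper determines the worst-case exponent for targets that satisfy a log-Sobolev inequality with constant $\mu$ and whose potential has Hessian bounded below by $-\kappa\mu$. The exponent is $6/(3+2\kappa)$, and more generally $2r/(3+2\kappa)$ for the friction $r/t$. The upper bound is dimension-free. For every larger exponent, we construct one smooth target on which that exponent fails as a worst-case rate, even among flows started from rest arbitrarily close to the target. Thus any amount of non-convexity destroys the $t^{-2}$ guarantee, and a spectral gap alone guarantees no power of $t$. The same exponent is shown to be sharp for Nesterov's ODE on weakly convex Polyak--{\L}ojasiewicz functions.
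\end{abstract}

\section{Introduction}

Sampling from a density $\rho_\infty\propto e^{-f}$ can be posed as the minimization of relative entropy over probability distributions. Taghvaei and Mehta~\cite{TM} used this viewpoint to carry the variational formulation of acceleration~\cite{WWJ} from vectors to distributions. Their flow generalizes Nesterov's ordinary differential equation (ODE)~\cite{SBC}. They proved the rate $t^{-2}$ for log-concave targets under a technical assumption, which was later removed~\cite{WL,CLTW}; see also~\cite{TLG}. All of these results use displacement convexity.

An experiment in~\cite{TM} suggests that the rate survives for a target that is not log-concave, and the analysis under a spectral gap condition is listed there as an open direction. The gradient flow gives reason for hope: under a log-Sobolev inequality (LSI) it converges exponentially, at a rate that does not depend on convexity.

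In this paper, we show that the accelerated flow behaves differently, and we compute the loss exactly. Let $\kappa$ be the ratio of the non-convexity of $f$ to the log-Sobolev constant. Then the worst-case rate is $t^{-6/(3+2\kappa)}$. Table~\ref{tab} compares this with the log-concave theory.

The main contribution is the lower bound. The example has one soft coordinate and several stiff ones. A fast oscillation of the stiff coordinates holds the soft coordinate away from its minimizer, while keeping the kinetic energy, on which the friction acts, as small as $\kappa$ allows. The oscillation is handed from one plane to the next, so that a fixed dimension suffices for all time. Copies of this structure are placed in the tails of a single target. The matching upper bound uses a Lyapunov function in which the target is replaced by a proximal point of the current distribution.

For vectors, the rate $t^{-2r/3}$ under strong convexity is due to~\cite{SBC,ACPR}. The closest result is~\cite{ADR}, where the exponent $2ra/(2+a)$ is obtained for convex functions under a growth condition and the flatness condition $\nabla f(x)\cdot(x-\bar x)\ge a(f(x)-f(\bar x))$, with $\bar x$ the minimizer. Our exponent has this form with $a=1/(1+\kappa)$, but neither convexity nor flatness is assumed. Under the Polyak--{\L}ojasiewicz (PL) inequality, constant friction is studied in~\cite{AGV,KW}, and oracle lower bounds appear in~\cite{YFL}. The PL inequality is the low-temperature limit of the LSI~\cite{CS}, a fact that guided our example.

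For distributions, the time derivative of the squared Wasserstein distance to equilibrium is used as a correction to the energy in~\cite{CCT}, and for kinetic samplers in~\cite{Lu,MW}. The last paper allows non-convexity in the range $\kappa<1$. In the present problem that correction gives $a=1-\kappa$. The proximal point gives the sharp value for every $\kappa$. Our construction borrows the method of prescribing a trajectory and interpolating a function through it~\cite{THG,GTD}, the two-scale argument for the LSI~\cite{OR}, and the modulated energy method in the form of~\cite{GMN}.

Sec.~\ref{sec:review} reviews the flow of~\cite{TM}, and Sec.~\ref{sec:main} states the main result. Sec.~\ref{sec:alg} applies the example to the particle algorithm, and Sec.~\ref{sec:concl} concludes. The detailed proofs are in the Appendix.

\medskip\noindent{\bf Notation:} All distributions have finite second moments. The Wasserstein distance is $W_2$, and $T_\rho^\nu$ is the optimal map from an absolutely continuous $\rho$ to $\nu$. For a random vector, $\|X\|=\E[|X|^2]^{1/2}$. The relative entropy and the Fisher information are
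\[
\F(\rho)=\int\rho\log\frac{\rho}{\rho_\infty},\qquad \I(\rho)=\int\rho\Big|\nabla\log\frac{\rho}{\rho_\infty}\Big|^2 .
\]
The positive constants $c,C$ may change from line to line.

\begin{table}[h]\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
 & Log-concave theory~\cite{TM,WL,CLTW} & This paper\\ \hline
Assumption & $\nabla^2f\ge0$ & LSI with constant $1$, $\nabla^2f\ge-\kappa$\\
Lyapunov funct. built on & the target & a proximal point\\
Rate for friction $3/t$ & $t^{-2}$ & $t^{-6/(3+2\kappa)}$, sharp exponent\\
Rate in the time of~\cite{TM} & $e^{-\beta_t}$ & $e^{-3\beta_t/(3+2\kappa)}$
\end{tabular}
\caption{Rates for the accelerated flow with and without log-concavity.}\label{tab}
\end{table}

\section{Review of the accelerated flow of~\cite{TM}}\label{sec:review}

For the relative entropy, the Hamilton's equations of~\cite{TM} are
\[
\dot X_t=e^{\alpha_t-\gamma_t}Y_t,\qquad \dot Y_t=-e^{\alpha_t+\beta_t+\gamma_t}\,\nabla\log\frac{\rho_t}{\rho_\infty}(X_t),\qquad \rho_t=\mathrm{Law}(X_t),
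\]
where $e^{\alpha_t}=p/t$, $e^{\beta_t}=Ct^p$ and $e^{\gamma_t}=t^p$. Take $2e^{\beta_t/2}$ as the new time variable and call it $t$ again. For all $p$ and $C$, the equations become the case $r=3$ of
\begin{equation}\label{eq:flow}
\ddot X_t+\frac rt\dot X_t=-\nabla\log\frac{\rho_t}{\rho_\infty}(X_t).
\end{equation}
We allow any $r>0$. For $r=3$, a log-concave target, and a start from rest at $t=0$, the Lyapunov function of~\cite{TM} gives
\begin{equation}\label{eq:TM}
\F(\rho_t)\le 2\,t^{-2}\,W_2^2(\rho_0,\rho_\infty).
\end{equation}

\section{Worst-case rate without log-concavity}\label{sec:main}

\subsection{Motivation and background}

For $\kappa\ge0$, let $\mathcal T_\kappa$ be the class of targets $\rho_\infty\propto e^{-f}$, in any dimension $d$, such that $f$ is smooth with bounded Hessian and
\[
\nabla^2f\ge-\kappa,\qquad \F(\rho)\le\tfrac12\I(\rho)\quad\text{for all }\rho .
\]
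A target with log-Sobolev constant $\mu$ and $\nabla^2f\ge-L$ is brought into $\mathcal T_{L/\mu}$ by multiplying space and time by $\sqrt\mu$. This leaves~\eqref{eq:flow} unchanged.

Every target in $\mathcal T_\kappa$ has spectral gap at least $1$ and satisfies $W_2^2(\rho,\rho_\infty)\le2\F(\rho)$. Its gradient flow satisfies $\F(\rho_t)\le e^{-2t}\F(\rho_0)$; see~\cite{BGL}. An extension of~\eqref{eq:TM} to such a target, even with a constant depending on the target, would therefore give $\F(\rho_t)\le Ct^{-2}\F(\rho_0)$. The problem is to find the correct exponent in this inequality.

\subsection{Probabilistic form of the flow and its regularization}

The convergence theorem of~\cite{TM} presupposes a solution of~\eqref{eq:flow}. A lower bound should not rest on that alone. We therefore treat~\eqref{eq:flow} together with its Moreau--Yosida regularization (compare~\cite{GMN}), for which we prove global existence. Set $\F_0=\F$ and
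\begin{equation}\label{eq:MY}
\F_\sigma(\rho)=\min_\nu\Big\{\F(\nu)+\frac{W_2^2(\rho,\nu)}{2\sigma}\Big\},\qquad\sigma>0 .
\end{equation}
Let $0\le\sigma<1/(2+2\kappa)$, and let $X_t$ have an absolutely continuous law $\rho_t$. For $\sigma>0$, let $\nu_t$ be the minimizer in~\eqref{eq:MY} for $\rho_t$, and put
\[
Z_t=T_{\rho_t}^{\nu_t}(X_t),\qquad \xi_t=(X_t-Z_t)/\sigma .
\]
For $\sigma=0$, put $\nu_t=\rho_t$, $Z_t=X_t$ and $\xi_t=\nabla\log(\rho_t/\rho_\infty)(X_t)$.

A \emph{$\sigma$-solution} on $[t_0,T]$ is a $C^1$ curve $X_t$ in $L^2$, with absolutely continuous laws, such that $\dot X_t$ is an absolutely continuous curve in $L^2$, $\int\|\xi_t\|\ud t<\infty$, and
\[
\ddot X_t+\frac rt\dot X_t=-\xi_t\quad\text{for a.e. }t .
\]
The $0$-solutions are the solutions of~\eqref{eq:flow}. The energy is $\mathcal E(t)=\F_\sigma(\rho_t)+\frac12\|\dot X_t\|^2$.

A $\sigma$-solution \emph{starts from rest at $\rho_0$} if $t_0=\sigma$, $X_{t_0}\sim\rho_0$, and $\dot X_{t_0}$ is $\sigma$ times an independent standard Gaussian vector. For $\sigma=0$ this is the initial condition of~\cite{TM} with zero momentum.

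\subsection{Main result}

\begin{theorem}\label{thm}
Let $r>0$, $\kappa\ge0$, and
\[
\theta_0=\frac{2r}{3+2\kappa},\qquad \theta_\sigma=\frac{2r(1-2\kappa\sigma)}{3+2\kappa-4\kappa\sigma}.
\]
\begin{enumerate}
\item[(i)] For every target in $\mathcal T_\kappa$, every $\sigma$-solution satisfies
\[
\mathcal E(t)\le C_r\Big(\frac{1+t_0}{1+t}\Big)^{\theta_\sigma}\mathcal E(t_0),
\]
where $C_r$ depends only on $r$. In particular, a solution of~\eqref{eq:flow} that starts from rest satisfies $\F(\rho_t)\le C_r(1+t)^{-\theta_0}\F(\rho_0)$.

\item[(ii)] For every $\theta>\theta_0$ there are a target in $\mathcal T_\kappa$ and $c>0$ with the following property. For all $T,\eta>0$ there are $\sigma_1>0$ and a mixture $\rho_0$ of $\rho_\infty$ and one Gaussian, with $0<\F(\rho_0)\le\eta$, such that every $\sigma$-solution with $0\le\sigma\le\sigma_1$ that starts from rest at $\rho_0$ satisfies
\[
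\F(\rho_t)\ge\F_\sigma(\rho_t)\ge c\,(1+t)^{-\theta}\,\F(\rho_0)
\]
at all times $t\le T$ at which it is defined. If $\kappa=0$, the target is strongly log-concave.

\item[(iii)] Let $\sigma>0$, let the target be in $\mathcal T_\kappa$, and let $\rho_0$ have a bounded density and a finite fourth moment, as it does in (ii). Then a $\sigma$-solution starting from rest at $\rho_0$ exists for all time.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Take $\sigma=0$ and $\kappa>0$. Differentiating $\F_{1/\kappa}(\rho_t)$ twice shows that, on average, $\|\dot X_t\|^2$ is at least $a\F(\rho_t)$ with $a=1/(1+\kappa)$. The friction then removes energy at the relative rate $2ra/((2+a)t)$, which gives (i); see Appendix~\ref{app:upper}. For (ii), Appendix~\ref{app:curve} writes down a curve on which this ratio is almost attained. Appendix~\ref{app:target} builds a target around the curve, and Appendix~\ref{app:transfer} shows that a small Gaussian component follows it. Part (iii) is proved in Appendix~\ref{app:exist}.
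\end{proof}

\begin{remark}
Take $r=3$. The bound~\eqref{eq:TM} does not extend to $\mathcal T_\kappa$ for any $\kappa>0$. This remains so if the constant may depend on the target and $\F(\rho_0)$ is required to be small. Letting $\kappa\to\infty$ shows that neither a spectral gap nor an LSI guarantees a positive exponent. The case $\kappa=0$ shows that the exponent $2$ cannot be raised over smooth strongly log-concave targets, although the Gaussian mean in~\cite{TM} obeys a linear Nesterov ODE, whose energy decays like $t^{-3}$.
\end{remark}

\begin{remark}
The loss can be repaired by more friction. The rate $t^{-2}$ is guaranteed on $\mathcal T_\kappa$ when $r\ge3+2\kappa$, and by (ii) this threshold cannot be lowered.
\end{remark}

\subsection{The vector case}

For vectors, one trajectory is slow at all times.

\begin{proposition}\label{prop}
Consider functions $f$ with Lipschitz gradient such that $\min f=0$, $f\le\frac12|\nabla f|^2$, and $f+\frac\kappa2|x|^2$ is convex. Let $\ddot x+\frac rt\dot x=-\nabla f(x)$ with $\dot x(0)=0$.
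\begin{enumerate}
\item[(i)] Always $f(x(t))\le C_r(1+t)^{-\theta_0}f(x(0))$.
\item[(ii)] For every $\theta>\theta_0$ there are such a function and a point $x(0)$ with $f(x(t))\ge c(1+t)^{-\theta}$ for all $t\ge0$.
\end{enumerate}
\end{proposition}

The proof is at the end of Appendix~\ref{app:target}.

\section{Consequence for the numerical algorithm}\label{sec:alg}

The particle system of~\cite{TM} replaces $\nabla\log\rho_t$ by an interaction term $I^{(N)}$. For its diffusion map and density estimation versions, $|I^{(N)}|$ is bounded in terms of $N$ and the bandwidth $\epsilon$. Indeed, the denominators are at least $N^{-1/2}$, and $s\,e^{-s^2/4\epsilon}$ is bounded.

Take the target of Lemma~\ref{lem:target} below, with its trajectory $y$ and scales $R$. Start the particles from rest within a bounded distance of $Ry(0)$. After division by $R$ the interaction tends to zero, so Gr\"onwall's inequality gives $X^i_t/R\to y(t)$ uniformly on $[0,T]$. Hence, for large $R$,
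\[
\frac1N\sum_i f(X^i_t)\ge c\,(1+t)^{-\theta}\,\frac1N\sum_i f(X_0^i),\qquad 0\le t\le T .
\]
The constant $c$ is independent of $T$, $N$ and $\epsilon$.

\section{Conclusion and directions for future work}\label{sec:concl}

Under an LSI, the worst-case exponent of the accelerated flow is $2r/(3+2\kappa)$. Three points are not settled here. (i) Global existence is proved for every small $\sigma>0$ but not for $\sigma=0$, where both bounds hold as long as the solution exists. (ii) The target in Theorem~\ref{thm}(ii) is fixed, but $\rho_0$ depends on the horizon. This rules out bounds of the form~\eqref{eq:TM}; we do not know whether one $\rho_0$ can be slow for all time. (iii) The dimension of the example depends on $r$, $\kappa$ and $\theta$, and the exponent in a prescribed low dimension may be larger.

\appendix

\section{Wasserstein calculus and convex interpolation}\label{app:facts}

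We use the following facts from~\cite[Secs.~3.1, 4.1, 9.3, 10.1, 10.4]{AGS}. The target is in $\mathcal T_\kappa$, and $X,\rho,\nu,Z,\xi$ are as in Sec.~\ref{sec:main}, with $\I(\rho)<\infty$ if $\sigma=0$.

\begin{enumerate}
\item[(A1)] For every $\tau>0$ the minimum defining $\F_\tau(\rho)$ is attained. Each minimizer $\nu'$ satisfies $\I(\nu')\le W_2^2(\rho,\nu')/\tau^2$. The function $\tau\mapsto\F_\tau(\rho)$ is locally Lipschitz, with derivative $-W_2^2(\rho,\nu')/(2\tau^2)$ almost everywhere. If $\kappa\tau<1$, the minimizer is unique and is $W_2$-continuous in $\rho$.

\item[(A2)] One has $\xi=\nabla\log(\nu/\rho_\infty)(Z)$. Hence $\E[\xi\cdot\bb(Z)]=\E[(\bb\cdot\nabla f-\nabla\cdot\bb)(Z)]$ for Lipschitz vector fields $\bb$.

\item[(A3)] If $Z'=T_\rho^{\nu'}(X)$ for some distribution $\nu'$, then
\[
\F(\nu')\ge\F(\nu)+\E[\xi\cdot(Z'-Z)]-\tfrac\kappa2\|Z'-Z\|^2 .
\]

\item[(A4)] Along a $0$-solution, $\F(\rho_t)$ is absolutely continuous with derivative $\E[\xi_t\cdot\dot X_t]$.
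\end{enumerate}

For $\sigma=0$, (A3) is the subgradient inequality. For $\sigma>0$, it follows from the $(-\kappa)$-convexity of $\F$ along the generalized geodesic $Z_s=Z+s(Z'-Z)$: the function $\F(\mathrm{Law}(Z_s))+\|X-Z_s\|^2/(2\sigma)$ is minimal at $s=0$, and one lets $s\downarrow0$.

A \emph{jet} is an arbitrary family of points $x_i$, values $v_i$ and vectors $g_i$. Its \emph{gaps} are the numbers $v_j-v_i-g_i\cdot(x_j-x_i)$. Adding a quadratic form ${\sf h}$ to the jet adds ${\sf h}(x_j-x_i)$ to each gap.

\begin{enumerate}
\item[(A5)] \cite[Theorem 2.4]{ALM} If every gap is at least $|g_i-g_j|^2/(2\Lambda)$, then some convex function with $\Lambda$-Lipschitz gradient has value $v_i$ and gradient $g_i$ at every $x_i$.

\item[(A6)] If the gaps are at most $M|x_i-x_j|^2$ in absolute value and $|g_i-g_j|\le M|x_i-x_j|$, then the jet extends to a function with $9M$-Lipschitz gradient.
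\end{enumerate}

To get (A6), add $2M|x|^2$, apply (A5) with $\Lambda=13M$, and subtract $2M|x|^2$.

\section{Proof of the upper bound}\label{app:upper}

Assume $\kappa>0$. The case $\kappa=0$ follows by letting $\kappa\downarrow0$, since $C_r$ will not depend on $\kappa$.

\medskip\noindent{\bf Step 1: the proximal point.} By (A1) and the LSI, for almost every $\tau$,
\[
\F_\tau\le\tfrac12\I(\nu')+\frac{W_2^2(\rho,\nu')}{2\tau}\le-(1+\tau)\,\partial_\tau\F_\tau .
\]
Since also $\F_\tau\le\F$, the function $(1+\tau)\F_\tau$ is non-increasing on $[0,\infty)$. Fix
\[
\tau=\frac1\kappa-\sigma>\sigma,\qquad a=\frac{\tau-\sigma}{1+\tau},\qquad\text{so that}\quad \theta_\sigma=\frac{2ra}{2+a},\quad \F_\tau\le(1-a)\F_\sigma,\quad\tau\F_\tau\le2\F_\sigma .
\]
Let $\nu_t'$ be a minimizer for $\F_\tau(\rho_t)$, and let $Z'_t=T_{\rho_t}^{\nu'_t}(X_t)$. We have $X-Z=\sigma\xi$ and $\F_\sigma(\rho)=\F(\nu)+\frac\sigma2\|\xi\|^2$. Since $\kappa(\sigma+\tau)=1$, the Cauchy--Schwarz inequality gives $\kappa\|Z-Z'\|^2\le\sigma\|\xi\|^2+\|X-Z'\|^2/\tau$. By (A3),
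\begin{equation}\label{eq:virial}
\E[\xi\cdot(X-Z')]\ge\sigma\|\xi\|^2+\F(\nu)-\F(\nu')-\tfrac\kappa2\|Z-Z'\|^2\ge\F_\sigma-\F_\tau\ge a\F_\sigma .
\end{equation}

\noindent{\bf Step 2: two derivatives of the envelope.} Put $G(t)=\tau\F_\tau(\rho_t)$ and $K(t)=\frac12\|\dot X_t\|^2$. Using $Z'_t$ as a competitor at time $s$ gives
\begin{equation}\label{eq:semi}
G(s)-G(t)\le\E[(X_t-Z'_t)\cdot(X_s-X_t)]+\tfrac12\|X_s-X_t\|^2 .
\end{equation}
Here $\|X_t-Z'_t\|^2\le2G(t)\le W_2^2(\rho_t,\rho_\infty)$ is bounded. So $G$ is Lipschitz, and $\dot G=\E[(X-Z')\cdot\dot X]$ almost everywhere. In particular
\[
|\dot G|\le\sqrt{4\F_\sigma}\sqrt{2K}\le2\mathcal E .
\]
The same argument with $\sigma$ in place of $\tau$, or (A4) if $\sigma=0$, gives $\frac{\ud}{\ud t}\F_\sigma(\rho_t)=\E[\xi\cdot\dot X]$. Therefore
\begin{equation}\label{eq:energy}
\dot{\mathcal E}=-\frac{2r}{t}K .
\end{equation}
Multiply~\eqref{eq:semi} at $s=t\pm h$ by $(t\pm h/2)^r/h^2$ and add the two inequalities. As $h\to0$, the left side tends to $\frac{\ud}{\ud t}(t^r\dot G)$ in distributions. The same difference quotient of $X$ tends to $-t^r\xi_t$ in $L^1_{\rm loc}(L^2)$. With~\eqref{eq:virial}, we obtain, in distributions,
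\[
\ddot G+\frac rt\dot G\le2K-a\F_\sigma=(2+a)K-a\mathcal E .
\]

\noindent{\bf Step 3: the Lyapunov function.} Let $V=\mathcal E+\frac{2r}{(2+a)t}\dot G$. Then $|V-\mathcal E|\le2r\mathcal E/t$, so $\frac12\mathcal E\le V\le\frac32\mathcal E$ for $t\ge t_*:=\max(t_0,4r,1)$. For these times,
\[
\dot V\le-\frac{\theta_\sigma}t\mathcal E-\frac{2r(r+1)}{(2+a)t^2}\dot G\le\Big(-\frac{\theta_\sigma}t+\frac{C_r}{t^2}\Big)V .
\]
Thus $t^{\theta_\sigma}e^{C_r/t}V$ agrees almost everywhere with a non-increasing function. Since $\mathcal E$ is continuous and non-increasing, $\mathcal E(t)\le C_r(t_*/t)^{\theta_\sigma}\mathcal E(t_0)$ for $t\ge t_*$, and $\mathcal E(t)\le\mathcal E(t_0)$ before. This proves Theorem~\ref{thm}(i).\qed

\section{A slowly converging curve}\label{app:curve}

It suffices to prove the lower bounds for $\theta_0<\theta<r$. Define $a$ by $\theta=2ra/(2+a)$. Then $a>1/(1+\kappa)$, so we can fix $b>1$ with $(1-a)b<\kappa/(1+\kappa)$. Equivalently, the quadratic form
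\begin{equation}\label{eq:form}
{\sf q}(z',z)=z'^2+\kappa(z'-z)^2-(1-a)b\,z^2\quad\text{is positive definite.}
\end{equation}
This is the only place where $\theta>\theta_0$ is used.

Points are written $x=(z,w)\in\R\times\mathbb C^n$, with the real inner product. For a parameter $\Omega\ge1$, let $\M$ be the matrix that multiplies the coordinate $z$ by $\Omega^2$ and fixes all other coordinates.

\begin{lemma}\label{lem:curve}
There are an integer $n$, a smooth curve $x(t)=(z(t),w(t))$ with $z(t)=t^{-\theta/2}$, and constants $c,C$, all independent of $\Omega$, with the following property. Let $g=(g^z,g^w)=-\M(\ddot x+\frac rt\dot x)$. There are a function $v(t)$ and a time $t_1\ge1$, depending on $\Omega$, such that for $s,t\ge t_1$,
\begin{align}
\Delta(t,s)&:=v(s)-v(t)-g(t)\cdot(x(s)-x(t))+\tfrac\kappa2(z(s)-z(t))^2\notag\\
&\;\ge c\,\big(|x(s)-x(t)|^2+|g(s)-g(t)|^2\big),\label{eq:gap}
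\end{align}
and, at time $t$,
\begin{equation}\label{eq:size}
|w|+|g|\le Cz,\qquad|g^z|\le Cz/t,\qquad\big|v-\tfrac b2z^2\big|+\big|g^w\cdot w-\tfrac{ab}2z^2\big|\le Cz^2/t .
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1: the curve.} Fix a smooth even function $\varphi\ge0$ that is positive exactly on $(-1,1)$, with $\varphi'<0$ on $(0,1)$ and $\varphi(s)^2+\varphi(s-1)^2=1$ on $[0,1]$. Consider the map $s\mapsto(2^{-1/2}\varphi(s-i/2))_{i\in\mathbb Z}$ into the unit sphere of $\ell^2$. It is an immersion, because $s$ and $s-\frac12$ are not both integers. It is injective, because $\sum_ii\,\varphi(s-i)^2$ is strictly increasing. By shift invariance and compactness, there is $c_0>0$ with
\begin{equation}\label{eq:turn}
\tfrac12\sum_i\varphi(s-i/2)\varphi(s'-i/2)\le1-c_0(s-s')^2\qquad(|s-s'|\le2).
\end{equation}

A number $h\in(0,1/r]$ and an even integer $n\ge6$ are chosen in Step~2. Pick $\beta\in[1,2]$ such that $\beta e^{(r-\theta)hl/2}$ is irrational for all integers $l$. The $i$-th \emph{window} is $\{t:|\log t-ih/2|<h\}$. On this window, for the index $j\equiv i\pmod n$, put
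\[
B_j(t)=2^{-1/2}\varphi\Big(\frac{\log t}h-\frac i2\Big),\qquad\omega_j(t)=\beta^{\,i\bmod2}\,\big(te^{-ih/2}\big)^{r-\theta}.
\]
Between its windows, set $B_j=0$, and extend $\omega_j$ as a smooth periodic function of $\log t$ with values in $[\frac13,6]$. Then $\sum_jB_j^2=1$. Define
\[
v_0=\tfrac b2z^2,\qquad A_j=\sqrt{av_0}\,B_j/\omega_j,\qquad \phi_j(t)=\int_1^t\omega_j,\qquad w_j=A_je^{\mathrm i\phi_j},\qquad g_0=\big(0,(\omega_j^2w_j)_j\big).
\]
Note that $\sum_j\omega_j^2A_j^2=av_0$.

\medskip\noindent{\bf Step 2: the leading part.} Let $\Delta_0$ be $\Delta$ with $(v_0,g_0)$ in place of $(v,g)$. Put $\ell=\log(s/t)$, $\varrho=z(s)/z(t)=e^{-\theta\ell/2}$ and $\psi_j=\phi_j(s)-\phi_j(t)$. Direct substitution gives
\begin{equation}\label{eq:D0}
\Delta_0=a\varrho\,v_0(t)\,(H(\ell)-S)+\sum_j\omega_j(t)^2A_j(t)A_j(s)(1-\cos\psi_j),
\end{equation}
where
\[
H(\ell)=\frac{\varrho^2+\frac\kappa b(1-\varrho)^2-(1-a)}{a\varrho},\qquad S=\sum_jB_j(t)B_j(s)\frac{\omega_j(t)}{\omega_j(s)}\le18 .
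\]
By~\eqref{eq:form}, $a\varrho H\ge{\sf q}(\varrho,1)/b\ge c(1+\varrho^2)$. In particular $H\to\infty$ as $|\ell|\to\infty$. Also
\[
H(0)=1,\qquad H'(0)=-\frac\theta2\Big(\frac2a-1\Big)=-(r-\theta).
\]
Hence $|H(\ell)-e^{-(r-\theta)\ell}|\le C_0\ell^2$ for $|\ell|\le2/r$, with $C_0$ independent of $h$. Choose $h$ so small that $e^{-2}c_0/h^2\ge C_0+1$. Choose $\ell_1\ge2h$ so that $H\ge36$ for $|\ell|\ge\ell_1$. Choose $n$ so that $nh/2\ge\ell_1+2h$.

If $|\ell|\le\ell_1$ and $B_j(t)B_j(s)\ne0$, then $s$ and $t$ lie in the same window of $j$. For such $\ell$, therefore, $S=e^{-(r-\theta)\ell}\sum_jB_j(t)B_j(s)$. There are three cases.
\begin{itemize}
\item If $|\ell|\le2h$, then~\eqref{eq:turn} gives $H-S\ge\ell^2$.
\item If $2h\le|\ell|\le\ell_1$, then $S=0$.
\item If $|\ell|\ge\ell_1$, then $S\le H/2$.
\end{itemize}
In each case, the first term of~\eqref{eq:D0} is at least $c(z(s)-z(t))^2$. Next,
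\[
|w_j(s)-w_j(t)|^2=(A_j(s)-A_j(t))^2+2A_j(t)A_j(s)(1-\cos\psi_j),
\]
and $|A_j(s)-A_j(t)|\le C|z(s)-z(t)|$ because $|\dot A_j|\le C|\dot z|$. For $s>t$ we also have
\[
|\omega_j(s)^2-\omega_j(t)^2|\,|w_j(s)|\le C\min(1,\ell)z(s)\le C(z(t)-z(s)).
\]
Together these give, for all $s,t\ge1$,
\begin{equation}\label{eq:lead}
\Delta_0(t,s)\ge c|x(s)-x(t)|^2,\qquad|g_0(s)-g_0(t)|\le C|x(s)-x(t)| .
\end{equation}

\noindent{\bf Step 3: the remainders.} The kinetic energy of the curve is
\[
K=\tfrac12\dot x\cdot\M\dot x=\tfrac a2v_0+\tfrac12\Big(\Omega^2\dot z^2+\sum_j\dot A_j^2\Big).
\]
Define $v(t)=\int_t^\infty\frac{2r}sK(s)\ud s-K(t)$, so that $\dot v=g\cdot\dot x$. The term $\frac a2v_0$ of $K$ contributes $(ra/\theta-a/2)v_0=v_0$ to $v$. Let $v_1=v-v_0$ and $g_1=g-g_0$. Each derivative of $z$, $A_j$ or $\omega_j$ improves its bound by a factor $1/t$. So for $t\ge\Omega^2$,
\[
|g_1|+|\dot g_1|\le Cz/t,\qquad|v_1|+t|\dot v_1|\le Cz^2/t,
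\]
with $C$ independent of $\Omega$. This proves~\eqref{eq:size}.

\medskip\noindent{\bf Step 4: distant times.} Let $|s-t|\ge M$ and $t_-:=\min(s,t)\ge\max(M,\Omega^2)$. Then $|x(s)-x(t)|\ge|z(s)-z(t)|\ge cMz(t_-)/t_-$. Since $|\dot v_1|\le C(z/t)|\dot z|$,
\[
|\Delta-\Delta_0|\le C\frac{z(t_-)}{t_-}|x(s)-x(t)|\le\frac CM|x(s)-x(t)|^2,\qquad|g_1(s)|+|g_1(t)|\le\frac CM|x(s)-x(t)| .
\]
For a large $M$, independent of $\Omega$, \eqref{eq:gap} follows from~\eqref{eq:lead}. Fix this $M$.

\medskip\noindent{\bf Step 5: nearby times.} Let $|s-t|\le M$. Since $\dot v=g\cdot\dot x$,
\[
\Delta(t,s)\ge\int_t^s(g(s')-g(t))\cdot\dot x(s')\ud s' .
\]
Freeze the slow quantities by setting $\bar w_j(s')=w_j(t)e^{\mathrm i\omega_j(t)(s'-t)}$. Between $t$ and $s$, the vectors $\dot x$ and $\dot g$ differ from $(0,\dot{\bar w})$ and $(0,(\omega_j(t)^2\dot{\bar w}_j)_j)$ by at most $Cz(t)/t$. Hence
\[
\Delta(t,s)\ge av_0(t)\sum_jB_j(t)^2\big(1-\cos(\omega_j(t)(s-t))\big)-C\frac{z(t)^2}t(s-t)^2 .
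\]
At every time, one even and one odd index have $B_j^2\ge\frac14$. The ratio $\gamma$ of their frequencies belongs to a fixed finite set of irrational numbers. For irrational $\gamma$, the function $(2-\cos\omega u-\cos\gamma\omega u)/u^2$ extends to a positive continuous function on the compact set $\omega\in[\frac13,6]$, $|u|\le M$. So $\Delta\ge cz(t)^2(s-t)^2$ once $t_1$ is large. Finally, $|x(s)-x(t)|+|g(s)-g(t)|\le Cz(t)|s-t|$. This gives~\eqref{eq:gap}.
\end{proof}

\section{Construction of the target}\label{app:target}

\begin{lemma}\label{lem:target}
There are a target $\rho_\infty\propto e^{-f}$ in $\mathcal T_\kappa$ and $c>0$, with $f(0)=0$ and $f\ge c|\cdot|^2$, such that the following holds for every $T$. Along a sequence $R\to\infty$, the functions $f_R=R^{-2}f(R\,\cdot)$ converge in $C^1_{\rm loc}$ to a smooth function $U$ with bounded Hessian. A solution of $\ddot y+\frac rt\dot y=-\nabla U(y)$ with $\dot y(0)=0$ satisfies
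\[
U(y(t))\ge c\,(1+t)^{-\theta}\,U(y(0))>0,\qquad0\le t\le T .
\]
If $\kappa=0$, then $f$ is strongly convex.
\end{lemma}

\begin{proof}
Until Step~5 we work with the equation
\begin{equation}\label{eq:heavy}
\M\Big(\ddot y+\frac rt\dot y\Big)=-\nabla U(y).
\end{equation}
The constants $m,\epsilon,\delta,\Lambda$ below are independent of $\Omega$ and $T$. The value of $\Omega$ is fixed in terms of them in~\eqref{eq:Omega}.

\medskip\noindent{\bf Step 1: interpolation.} Let $m=(1+b)/2\in(1,b)$, and for small $\epsilon,\delta>0$ and $T>t_1$ put
\[
q(x)=\tfrac m2z^2+\epsilon|w|^2,\qquad{\sf h}(x)=\tfrac\kappa2z^2-\tfrac\epsilon2|x|^2,
\]
\[
\mathcal B_T=\{|w|\le\delta|z|\}\cup\{|w|\le\delta z(T)\}\cup\{|w|\ge1/\delta\}.
\]
Consider the jet given by $(x(t),v(t),g(t))$ for $t_1\le t\le T$, and by $q$ and $\nabla q$ on $\mathcal B_T$. We claim that, after ${\sf h}$ is added, each gap is at least $c(|x_i-x_j|^2+|g_i-g_j|^2)$, where $c$ may depend on $\epsilon$ but not on $\Omega$ or $T$.

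For two points of the curve, this is~\eqref{eq:gap} when $\epsilon$ is small. For two points of $\mathcal B_T$, it holds because $q+{\sf h}\ge\frac\epsilon2|x|^2$. Now let $x=(z,w)$ be on the curve and $x'=(z',w')\in\mathcal B_T$. By~\eqref{eq:size}, it suffices to bound both gaps below by $c(z^2+|x'|^2)$.

The gap based at $x'$ is $v-q(x)+(q+{\sf h})(x-x')$. For small $\epsilon$ and large $t_1$, it is at least $\frac{b-m}4z^2+\frac\epsilon2|x-x'|^2$, which suffices. The gap based at $x$ is
\begin{align*}
&q(x')-v-g\cdot(x'-x)+{\sf h}(x'-x)\\
&\qquad\ge\tfrac12{\sf q}(z',z)-C(\epsilon+t_1^{-1})(z^2+z'^2)+\tfrac\epsilon2|w'|^2-Cz|w'| .
\end{align*}
By~\eqref{eq:form}, the first two terms together are at least $c(z^2+z'^2)$ for small $\epsilon$ and large $t_1$. Fix such $\epsilon\le\frac12$. Since $z(T)\le z\le1$, we have $z|w'|\le\delta(z^2+|x'|^2)$ on each of the three parts of $\mathcal B_T$. A small $\delta$ now proves the claim. It also shows that the curve does not meet $\mathcal B_T$, since the two gaps at a common point would sum to zero.

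Apply (A5) and subtract ${\sf h}$. We obtain a function $\Phi_T$ that extends the jet, such that $\Phi_T+{\sf h}$ is convex and $\nabla\Phi_T$ is Lipschitz, uniformly in $\Omega$ and $T$. The curve solves~\eqref{eq:heavy} for $\Phi_T$ on $[t_1,T]$. The difference $\Phi_T-q$ has compact support in $\{w\ne0\}$.

\medskip\noindent{\bf Step 2: starting from rest.} In this step constants may depend on $\Omega$, but not on $T$. We add two coordinates $\lambda=(\lambda_1,\lambda_2)$. The first launches the curve, and the second keeps the trajectory away from the origin.

Let $J$ solve the Bessel equation $\ddot J+\frac rt\dot J+J=0$ with $J(0)=1$ and $\dot J(0)=0$. Then $\dot J<0$ for positive times up to the first zero of $J$, and $J^2+\dot J^2$ is strictly decreasing. So there is $t''\in(0,1)$ such that $J(t'')>0$, $\dot J<0$ on $(0,t'']$, and $J\le J(t'')$ on $[t'',\infty)$. Let $t'=t''/2$. Choose $k\in(1,2)$ that is not a ratio of two zeros of $J$.

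Extend $x(t)$ backward from $t_1$ to $t'$ by solving~\eqref{eq:heavy} for $\Phi_T$. Multiply it by a smooth function of $t$ that vanishes near $[0,t']$ and equals $1$ near $[t'',\infty)$, and call the result $\hat x(t)$, $0\le t\le T$. The residual
\[
G(t)=-\M\Big(\ddot{\hat x}+\frac rt\dot{\hat x}\Big)-\nabla\Phi_T(\hat x)
\]
vanishes outside $(t',t'')$. Since $\nabla\Phi_T(0)=0$, Gr\"onwall's inequality shows that $\hat x$ and $G$ are bounded and Lipschitz on $[0,t'']$, uniformly in $T$.

For large $D$, define a jet in the variables $(x,\lambda_1)$ as follows. At $(\hat x(t),DJ(t))$, $0\le t\le t''$, the value is $-\int_t^{t''}G\cdot\dot{\hat x}$ and the gradient is $(G(t),0)$. On the set $\{\lambda_1\le DJ(t'')\}\cup\{|(x,\lambda_1)|\ge2D\}$, both are zero. Label a point of the arc by $\max(t,t')$ and every other point by $t''$. Suppose that two labels differ by $s$. Then the gradients differ by at most $Cs$, the gaps are at most $Cs^2$ in absolute value, and the points are at least $cDs$ apart. By (A6), the jet extends to a function $P_T(x,\lambda_1)$ with $(C/D)$-Lipschitz gradient. Fix $D\ge1$ with $C/D\le\epsilon':=\epsilon/2$.

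Write $y=(x,\lambda)=(z,u)$ with $u=(w,\lambda)$, and set
\[
Q(y)=q(x)+\tfrac12(\lambda_1^2+k^2\lambda_2^2),\qquad U_T=Q+(\Phi_T-q)+P_T .
\]
For a constant $\Lambda$ independent of $\Omega$ and $T$,
\begin{equation}\label{eq:hess}
U_T+\tfrac\kappa2z^2\ \text{ is $\epsilon'$-strongly convex},\qquad\nabla U_T\ \text{ is $\Lambda$-Lipschitz}.
\end{equation}
The values and gradients of $U_T$ and $Q$ agree on the axis $u=0$. Hence
\begin{equation}\label{eq:growth}
\tfrac m2z^2+\tfrac{\epsilon'}2|u|^2\le U_T(y)\le\tfrac\Lambda2|y|^2 .
\end{equation}
By construction, $y(t)=(\hat x(t),DJ(t),J(kt))$ solves~\eqref{eq:heavy} for $U_T$ on $[0,T]$, from rest at $(0,D,1)$. Its $z$-coordinate is $t^{-\theta/2}$ for $t\ge t_1$, and $J(t)$ and $J(kt)$ have no common zero. So
\begin{equation}\label{eq:slow}
|y(t)|^2\ge c\,(1+t)^{-\theta},\qquad0\le t\le T .
\end{equation}

Now mollify $\Phi_T-q$ and $P_T$ in their own variables, with a small radius depending on $T$. They remain compactly supported in $\{w\neq0\}$ and $\{\lambda_1>0\}$, and~\eqref{eq:hess} and~\eqref{eq:growth} are preserved. A trajectory from rest satisfies $\M\dot y(t)=-t^{-r}\int_0^ts^r\nabla U_T(y(s))\ud s$. By Gr\"onwall's inequality it changes by an arbitrarily small amount on $[0,T]$, so~\eqref{eq:slow} holds with $c/2$. From now on $U_T$ is smooth.

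\medskip\noindent{\bf Step 3: gluing.} Let $(T_l)_{l\ge1}$ be a sequence of integers larger than $t_1$ in which each such integer occurs infinitely often. Put
\[
\Psi(y)=Q(y)+\sum_{l\ge1}R_l^2\,(U_{T_l}-Q)(y/R_l).
\]
Starting from a large $R_0$, choose $R_l>R_{l-1}$ inductively so large that:
\begin{itemize}
\item the rescaled terms $\Phi_{T_l}-q$ have disjoint supports, and so do the rescaled terms $P_{T_l}$;
\item the $l$-th summand vanishes for $|u|\le lR_{l-1}$;
\item the sum of the first $l-1$ summands has $C^1$ norm at most $R_l/l$.
\end{itemize}
Then $\Psi$ is smooth, satisfies~\eqref{eq:hess} and~\eqref{eq:growth}, and equals $Q$ for $|u|\le R_0$. Along the indices with $T_l=T$, the functions $R_l^{-2}\Psi(R_l\,\cdot)$ converge to $U_T$ in $C^1_{\rm loc}$.

\medskip\noindent{\bf Step 4: the log-Sobolev inequality.} We follow the two-scale argument of~\cite{OR}. Let $\pi\propto e^{-\Psi}$ have $z$-marginal $\bar\pi$ and conditional laws $\pi_z$. Each $\pi_z$ is $\epsilon'$-strongly log-concave, so it satisfies the LSI and Talagrand's inequality with constant $\epsilon'$~\cite{BGL}. The density of $\bar\pi$ is proportional to
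\[
e^{-mz^2/2}\int e^{-(\Psi(z,u)-mz^2/2)}\ud u .
\]
The integrand is independent of $z$ for $|u|\le R_0$, and is at most $e^{-\epsilon'|u|^2/2}$ everywhere. So the integral tends to a positive constant, uniformly in $z$, as $R_0\to\infty$. By the Holley--Stroock perturbation lemma, $\bar\pi$ satisfies the LSI with constant $m'=(1+m)/2>1$ when $R_0$ is large.

Let $\rho=h\pi$ be a probability density. By approximation, assume that $\log h$ is smooth and bounded with bounded gradient. Put $I_z=\int|\partial_z\log h|^2\rho$, $I_u=\int|\nabla_u\log h|^2\rho$ and $\bar h(z)=\int h\ud\pi_z$. With $\rho_z$ the conditional laws of $\rho$,
\[
\partial_z\log\bar h=\int\partial_z\log h\ud\rho_z-\Big(\int\partial_z\Psi\ud\rho_z-\int\partial_z\Psi\ud\pi_z\Big).
\]
The absolute value of the bracket is at most $\Lambda W_2(\rho_z,\pi_z)\le\frac\Lambda{\epsilon'}(\int|\nabla_u\log h|^2\ud\rho_z)^{1/2}$. The chain rule for relative entropy now gives
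\begin{equation}\label{eq:twoscale}
\int\rho\log h\le\frac{I_u}{2\epsilon'}+\frac1{2m'}\Big(\sqrt{I_z}+\frac\Lambda{\epsilon'}\sqrt{I_u}\Big)^2\le\frac12\big(I_z+\Omega^2I_u\big),
\end{equation}
provided that we take
\begin{equation}\label{eq:Omega}
\Omega^2=\frac1{\epsilon'}+\frac{\Lambda^2}{(m'-1)\epsilon'^2}.
\end{equation}

\noindent{\bf Step 5: rescaling.} Put $f(z,u)=\Psi(z,\Omega u)$. Then~\eqref{eq:twoscale} is the LSI with constant $1$ for $e^{-f}$, and $f+\frac\kappa2z^2$ is strongly convex. So the target is in $\mathcal T_\kappa$. Given $T$, take an integer $T'>\max(\Omega T,t_1)$ and put $U(z,u)=U_{T'}(z,\Omega u)$. If $(z(t),u(t))$ is the trajectory of Step~2, then $(z(\Omega t),u(\Omega t)/\Omega)$ solves $\ddot y+\frac rt\dot y=-\nabla U(y)$ from rest. The stated bound follows from~\eqref{eq:growth} and~\eqref{eq:slow}, because the starting point does not depend on $T$.
\end{proof}

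\begin{proof}[Proof of Proposition~\ref{prop}]
For (i), repeat Appendix~\ref{app:upper} with $\sigma=0$, with $\R^d$ in place of $L^2$, and with $f$ and $|\nabla f|^2$ in place of $\F$ and $\I$. Facts (A1), (A3) and (A4) are elementary there, and the PL inequality replaces the LSI.

For (ii), carry out Steps~1 and~2 above with $T=\infty$ and $z(T)=0$, without mollifying. Compactness of the support of $\Phi_T-q$ is not needed for~\eqref{eq:hess}--\eqref{eq:slow}. For $U=U_\infty$, strong convexity in $u$ gives
\[
U-\tfrac m2z^2\le\frac{|\nabla_uU|^2}{2\epsilon'},\qquad|\partial_zU-mz|\le\Lambda|u|\le\frac\Lambda{\epsilon'}|\nabla_uU| .
\]
As in~\eqref{eq:twoscale}, $U\le\frac12(|\partial_zU|^2+\Omega^2|\nabla_uU|^2)$. So $f(z,u)=U(z,\Omega u)$ has all the required properties.
\end{proof}

\section{From the trajectory to the flow}\label{app:transfer}

Fix $T$ and $\eta$, and take $f$, $U$, $y$ and the sequence $R$ from Lemma~\ref{lem:target}. Let
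\[
\rho_0=(1-\mu)\rho_\infty+\mu\,\mathcal N(Ry(0),I),\qquad\mu=\eta/R^2 .
\]
In this section $o(1)$ denotes a quantity that tends to zero as $\sigma\to0$ and then $R\to\infty$, uniformly in $t\le T$ and in the $\sigma$-solution starting from rest at $\rho_0$. The value $\sigma=0$ is included. Constants may depend on $T$ and $\eta$.

Since $\F$ is convex under mixing and $f$ has bounded Hessian,
\begin{equation}\label{eq:init}
0<\F(\rho_0)\le\eta\,\big(U(y(0))+o(1)\big).
\end{equation}
We will show that
\begin{equation}\label{eq:goal}
\F(\nu_t)\ge\eta\,\big(U(y(t))-o(1)\big).
\end{equation}
Since $\F_\sigma(\rho_t)\ge\F(\nu_t)$, this gives $\F_\sigma(\rho_t)/\F(\rho_0)\ge\frac14U(y(t))/U(y(0))$ for large $R$ and small $\sigma$. Theorem~\ref{thm}(ii) then follows from Lemma~\ref{lem:target}, after $\eta$ is divided by $2U(y(0))$.

\medskip\noindent{\bf Step 1: scaling.} Write $x=X_t/R$, $x^*=Z_t/R$ and $\av{\cdot}=\mu^{-1}\E[\cdot]$. Let $S=\sigma\|\xi_t\|^2/(2\eta)$. By~\eqref{eq:energy} and~\eqref{eq:init},
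\[
\mathcal E/\eta=\tfrac12\av{|\dot x|^2}+S+\F(\nu_t)/\eta\le C .
\]
In particular $\|X_t-Z_t\|^2\le C\sigma$. So, inside $\av{\cdot}$, replacing $x^*$ by $x$ in a Lipschitz function costs $o(1)$.

Choose $\delta>0$ with $4\delta<\min_{[0,T]}|y|$. Let $\mathcal K$ be the closed $4\delta$-neighborhood of $y([0,T])$, on which $U$ is bounded below by a positive constant. Apply the Gibbs inequality $\F(\nu)\ge\int\psi\ud\nu-\log\int e^\psi\ud\rho_\infty$ to $\psi=(1-s)R^2(U1_{\mathcal K})(\cdot/R)$, where $0<s<1$. Since $f_R\to U$ on $\mathcal K$, we have $\int e^\psi\ud\rho_\infty\le1+CR^de^{-csR^2}$ for large $R$. As $s$ is arbitrary and $\F(\nu_t)/\eta$ is bounded,
\begin{equation}\label{eq:gibbs}
\av{(U1_{\mathcal K})(x^*)}\le\F(\nu_t)/\eta+o(1),\qquad\av{1_{\mathcal K}(x^*)}\le C .
\end{equation}

\noindent{\bf Step 2: the modulated energy.} Let $e=x-y(t)$. Fix a smooth function $0\le\chi_0\le1$ that equals $1$ on the ball of radius $\delta$ and is supported in the ball of radius $2\delta$. Define the following functions of $(t,x)$:
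\[
\chi=\chi_0(e),\qquad\bb=\chi\dot y,\qquad\zeta=\chi\,\big(U(y)+\nabla U(y)\cdot e-A|e|^2\big),\qquad{\sf d}=\chi_0(e/2)|e|^2,
\]
where $A=1+\frac12\sup|\nabla^2U|$. Then $U-\zeta\ge(1-\chi)U+\chi|e|^2\ge c\,{\sf d}$. Hence $\zeta+c\,{\sf d}\le U1_{\mathcal K}$. With $v=\dot x-\bb$, put
\[
\mathcal R=\mathcal E/\eta-\av{\bb\cdot\dot x-\tfrac12|\bb|^2+\zeta}=\tfrac12\av{|v|^2}+S+\F(\nu_t)/\eta-\av\zeta .
\]
By~\eqref{eq:gibbs},
\begin{equation}\label{eq:coercive}
\mathcal R\ge\tfrac12\av{|v|^2}+S+c\av{{\sf d}}-o(1).
\end{equation}
At the initial time, $\av{|v|^2}=o(1)$, $\av\chi=1+o(1)$ and $\av\zeta=U(y(0))+o(1)$, because $R^2\rho_\infty(R\mathcal K)\to0$. Since $\F_\sigma\le\F$, \eqref{eq:init} gives $\mathcal R(t_0)\le o(1)$.

\medskip\noindent{\bf Step 3: its derivative.} The force enters only through $\av{\bb(x)\cdot\xi/R}$. Since $x-x^*=\sigma\xi/R$, replacing $\bb(x)$ by $\bb(x^*)$ costs at most $CS$. By (A2) and~\eqref{eq:gibbs},
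\[
\av{\bb(x^*)\cdot\xi/R}=\av{(\bb\cdot\nabla f_R-R^{-2}\nabla\cdot\bb)(x^*)}=\av{(\bb\cdot\nabla U)(x)}+o(1).
\]
Let $\mathcal D=\partial_t+\bb\cdot\nabla$. Using~\eqref{eq:energy}, we find $\dot{\mathcal R}\le\av\Gamma+CS+o(1)$, where
\[
\Gamma=-\frac rt|v|^2-v\cdot(v\cdot\nabla)\bb-v\cdot\Big(\frac rt\bb+\mathcal D\bb+\nabla\zeta\Big)+\big(\bb\cdot\nabla U-\mathcal D\zeta\big).
\]
For $|e|<\delta$, the equation for $y$ shows that $\frac rt\bb+\mathcal D\bb+\nabla\zeta=-2Ae$. In the same region,
\[
\bb\cdot\nabla U-\mathcal D\zeta=\dot y\cdot\big(\nabla U(x)-\nabla U(y)-\nabla^2U(y)e\big)=O(|e|^2).
\]
For $\delta\le|e|\le2\delta$, both expressions are bounded, because $\dot y/t$ is bounded, and ${\sf d}\ge\delta^2$. For $|e|>2\delta$, they vanish. Thus $\Gamma\le C(|v|^2+{\sf d})$ everywhere.

By~\eqref{eq:coercive}, $\dot{\mathcal R}\le C\mathcal R+o(1)$. Gr\"onwall's inequality gives $\mathcal R\le o(1)$, and hence $\av{|v|^2+{\sf d}}=o(1)$.

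\medskip\noindent{\bf Step 4: conclusion.} The gradient of $\chi$ is supported where ${\sf d}\ge\delta^2$. Therefore
\[
\Big|\frac{\ud}{\ud t}\av\chi\Big|=|\av{\nabla\chi\cdot(\dot x-\dot y)}|\le C\av{|v|^2+{\sf d}}=o(1),
\]
so $\av\chi=1+o(1)$ throughout. Since $\av{\chi|e|}^2\le\av\chi\av{{\sf d}}$, we get $\av\zeta=U(y(t))+o(1)$. Finally, $\zeta\le U1_{\mathcal K}$ and~\eqref{eq:gibbs} give~\eqref{eq:goal}.\qed

\section{Existence for the regularized flow}\label{app:exist}

The argument follows the idea of~\cite{AG}: a bound on the phase-space density keeps the optimal maps well defined. Fix $\sigma>0$. For an absolutely continuous $\rho$ with minimizer $\nu$ in~\eqref{eq:MY}, write $\xi[\rho]=(\mathrm{id}-T_\rho^\nu)/\sigma$.

We first bound fourth moments. Apply (A2) to $\bb(z)=m(z)z$ with $m(z)=\min(|z|^2,n)$, and put $A=\E[m(Z)|Z|^2]$. We have $z\cdot\nabla f(z)\ge-\kappa|z|^2-C|z|$ and $\nabla\cdot\bb\le(d+2)m$. Also $m|z|\le(m|z|^2)^{3/4}$ and $m\le(m|z|^2)^{1/2}$. H\"older's inequality gives
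\[
(1-\kappa\sigma)A\le A^{3/4}\big(\|X\|_{L^4}+C\big)+CA^{1/2}.
\]
Letting $n\to\infty$, we obtain $\|\xi[\rho](X)\|_{L^4}\le C(1+\|X\|_{L^4})$.

For a step size $h$, let $t_k=\sigma+kh$. Starting from the prescribed position and the momentum $Y_0=\sigma^r\dot X_\sigma$, define
\[
X_{k+1}=X_k+h\,t_k^{-r}Y_k,\qquad Y_{k+1}=Y_k-h\,t_{k+1}^r\,\xi[\mathrm{Law}(X_{k+1})](X_{k+1}).
\]
Both updates are measurable shears, so they preserve Lebesgue measure on phase space. The density of $(X_k,Y_k)$ is therefore bounded by its initial supremum, and the scheme is well defined.

By the discrete Gr\"onwall inequality, the piecewise linear interpolants and their time derivatives are bounded in $L^4$ on bounded time intervals, uniformly in $h$. Their laws on path space are thus tight. By Skorokhod's representation, a subsequence converges locally uniformly almost surely, and in $L^2$, to a process $(X_t,Y_t)$. The density bound passes to the limit, so $\rho_t=\mathrm{Law}(X_t)$ is absolutely continuous.

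Fix $t$. Let $X^h$ be the discrete position at the first grid point after $t$, and let $Z^h$ be its image under the corresponding optimal map. Then $X^h\to X_t$ in $L^2$, and $\mathrm{Law}(Z^h)\to\nu_t$ in $W_2$ by (A1). Every limit law of $(X_t,Z^h)$ is therefore an optimal plan between $\rho_t$ and $\nu_t$. That plan is unique and is the law of $(X_t,Z_t)$. Because $Z_t$ is a function of $X_t$, it follows that $Z^h\to Z_t$ in probability, and hence in $L^2$. Dominated convergence gives
\[
X_t=X_\sigma+\int_\sigma^ts^{-r}Y_s\ud s,\qquad Y_t=Y_\sigma-\int_\sigma^ts^r\xi_s\ud s .
\]
So $X$ is a $\sigma$-solution on every interval $[\sigma,T]$. This proves Theorem~\ref{thm}(iii).\qed

\end{document}
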